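# A Short Proof of the Transfer Risk Bound for Nonlinear Representation Learning with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation shared by many tasks can be learned from their pooled data and reused on a new task. Zhang, Lee, Ziemann, Pappas and Matni (2024) showed that two-stage empirical risk minimization does this at the independent-data rate, even when the tasks have different covariate laws and each supplies a $\phi$-mixing trajectory. We give a short, self-contained proof of their theorem. It uses no chaining, localization, decoupling, or concentration theorem of Samson or Talagrand type. The source stage needs one net and an elementary supermartingale. The target stage discards $O(\log(1/\delta))$ blocks in the analysis and bounds the misspecification on the others pointwise. The argument also improves the statement: 1. the dimension and $\log(1/\delta)$ are added in the target rate instead of multiplied, and 2. the source burn-in scales with $\sum_i\phi(i)$ instead of $(\sum_i\sqrt{\phi(i)})^2$.

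## 1 Introduction

A common way to learn a task from few samples is to borrow features trained on other tasks and fit only a linear head. In the standard model, task $t$ has regression function $F_\star^{(t)}g_\star$, where the matrix $F_\star^{(t)}$ belongs to the task and the map $g_\star$ is shared. One estimates $g_\star$ from $N$ samples of each of $T$ source tasks, then fits a head on $N'$ target samples.

Zhang et al. (2024) analyzed this procedure for nonlinear $g_\star$, task-dependent covariate laws and dependent samples. Their main result, Theorem 2.21 in the arXiv version, divides the complexity of the representation by $NT$ and confines the dependence to the burn-in, that is, the required sample size. Its proof imports several substantial theorems. We show that a few exponential moment computations suffice.

### 1.1 Related Work

**Multi-task representation learning.** Rates that improve jointly in $N$ and $T$ are due to Du et al. (2021) and Tripuraneni et al. (2020). The only proof we know of the theorem considered here is that of Zhang et al. (2024). We keep their division into two stages and their coverage argument, which we reprove as Lemma 2.2.

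**Regression with dependent data.** For the source stage, Zhang et al. follow Ziemann and Tu (2022). They combine the concentration inequality of Samson (2000), localization on a star hull, and a chaining bound from Ziemann (2022). For the target stage they invoke the misspecified least-squares theorem of Ziemann et al. (2023). That theorem rests on the decoupling lemma of Yu (1994), a covariance bound modeled on Oliveira (2016), and a corollary of Talagrand's inequality due to Einmahl and Li (2008). Ziemann et al. (2024) treat more general classes by decoupling and generic chaining. We invoke none of these results.

**Origins of the techniques.** Correcting a dependent sum by its predicted future goes back to Gordin (1969) and to perturbed test functions (Kushner, 1984). Glynn and Ormoneit (2002) and Kachaiev et al. (2026) use it for Hoeffding-type bounds. We use it for a multiplicative bound, of the kind known for Markov chains (Chung et al., 2012).

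Gaussian averaging is the basic PAC-Bayes device (Catoni and Giulini, 2017). Oliveira (2016) applied it to covariance lower bounds, and it underlies self-normalized martingale bounds (Abbasi-Yadkori et al., 2011; Ziemann, 2024). We also borrow offset inequalities (Liang et al., 2015), truncation for lower tails (Wainwright, 2019, Chapter 14), and the classical split into odd and even blocks. Averaging a likelihood ratio with $1$, as in Step 3 of Appendix A.3, is familiar from maximum likelihood theory (Birgé and Massart, 1993).

### 1.2 Contributions

- We derive the lower tail bounds for both stages from one exponential inequality with a short direct proof (Lemma B.1).
- We analyze misspecified least squares without a concentration inequality for its vector-valued error sum. The key observation is that an offset martingale bound survives the deletion of any data-dependent set of blocks, at constant cost per block.
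- We obtain a slightly stronger theorem. Beyond Markov's, Jensen's and the Cauchy–Schwarz inequalities, the only outside fact we use is the volumetric bound for nets.

**Theorem 1.1 (Informal).** *Past a burn-in that depends on the mixing rate, with probability $1-\delta$ the target excess risk is at most a constant times*
$$
\sigma^2\,\frac{\dim(\text{head})+\log(1/\delta)}{N'}+(\text{coverage})\cdot\sigma^2\,\tilde O\!\left(\frac{\dim(\text{head})}{N}+\frac{\dim(\mathcal G)+\log(1/\delta)}{NT}\right).
$$

One burn-in condition of Zhang et al. is printed with $\log N'$, although their appendix derives it with $\log(N'/k)$, where $k$ is the block length. We prove the derived version in full, and the printed version whenever $N'/k\ge\log^9N'$. Appendix C shows that the printed version is false without some such restriction.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathsf E^{(t)}$ for expectation under the stationary law of task $t$. The symbol $\lesssim$ hides a universal constant. In a hypothesis, $\gtrsim$ requires a sufficiently large universal constant. Throughout,
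$$
\delta\in(0,1/e],\qquad L\triangleq\log(8/\delta)\le4\log(1/\delta).
$$
The proof uses eight events, each failing with probability at most $e^{-L}=\delta/8$.

### 1.3 Problem Formulation

The tasks $t=0,\dots,T$ are independent. Task $t$ supplies a stationary trajectory $(x_i^{(t)},y_i^{(t)})$, of length $N$ for $t\ge1$ and $N'$ for the target $t=0$, with
$$
y_i^{(t)}=F_\star^{(t)}g_\star(x_i^{(t)})+w_i^{(t)}\in\mathbb R^d .
$$
Here $g_\star$ lies in a class $\mathcal G$ of maps $\mathsf X\to\mathbb R^r$, and the source heads lie in a set $\mathcal F\subseteq\mathbb R^{d\times r}$. The two-stage empirical risk minimizer (ERM) is any measurable choice of
$$
(\hat F^{(1:T)},\hat g)\in\operatorname*{argmin}_{\mathcal F^T\times\mathcal G}\sum_{t=1}^T\sum_{i=1}^N\|F^{(t)}g(x_i^{(t)})-y_i^{(t)}\|^2,\qquad
\hat F^{(0)}\in\operatorname*{argmin}_{F\in\mathbb R^{d\times r}}\sum_{i=1}^{N'}\|F\hat g(x_i^{(0)})-y_i^{(0)}\|^2 .
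$$
We drop the task superscript when the task is clear.

**Assumption 1.2 (Noise).** There is $\sigma>0$ such that each task has a filtration $(\mathscr F_i)$ for which $x_i$ is $\mathscr F_{i-1}$-measurable, $w_i$ is $\mathscr F_i$-measurable, and $\mathsf E[e^{\langle w_i,v\rangle}\mid\mathscr F_{i-1}]\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

It follows that $w_i$ is conditionally centered, with $\mathsf E[\|w_i\|^2\mid\mathscr F_{i-1}]\le d\sigma^2$. The excess square-loss risk on task $t$ is therefore
$$
\mathrm{ER}^{(t)}(F,g)=\mathsf E^{(t)}\|Fg(x)-F_\star^{(t)}g_\star(x)\|^2 .
$$

**Assumption 1.3 (Mixing).** There is a nonincreasing $\phi:\mathbb N\to[0,1]$ such that, for every task, all $i,j\ge1$ and every measurable $f:\mathsf X\to[0,1]$,
$$
\big|\mathsf E[f(x_{j+i})\mid x_1,\dots,x_j]-\mathsf Ef(x)\big|\le\phi(i)\quad\text{almost surely.}
$$

As in Definition 2.19 of Zhang et al., only one future sample is constrained at a time. This is weaker than classical $\phi$-mixing. Monotonicity costs nothing, by the tower property. Both assumptions are in force from now on.

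## 2 Main Results

Section 2.1 relates the target approximation error to the source risks. Section 2.2 bounds the error of each stage, and Section 2.3 combines the bounds. The proofs are in Appendix A and use two lemmas on mixing from Appendix B.

### 2.1 Task Coverage and the Approximation Error

Project each coordinate of $g_\star$ onto the span of the coordinates of $g$, in $L^2$ of task $t$. Let $\overline\Sigma_g^{(t)}$ be the second moment matrix of the residual:
$$
\overline\Sigma_g^{(t)}=\mathsf E^{(t)}[g_\star g_\star^\top]-\mathsf E^{(t)}[g_\star g^\top]\,\mathsf E^{(t)}[gg^\top]^\dagger\,\mathsf E^{(t)}[gg_\star^\top].
$$

**Assumption 2.1 (Coverage).** For all $g\in\mathcal G$ and $1\le t\le T$, we have $\overline\Sigma_g^{(0)}\preceq\mu_X\overline\Sigma_g^{(t)}$. Moreover,
$$
F_\star^{(0)\top}F_\star^{(0)}\preceq\frac{\mu_F}{T}\sum_{t=1}^TF_\star^{(t)\top}F_\star^{(t)} .
$$

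The smallest such $\mu_X$ and $\mu_F$ are the coverage coefficients of Zhang et al.

**Lemma 2.2 (Zhang et al., 2024).** *Let $a(g)^2\triangleq\min_{F\in\mathbb R^{d\times r}}\mathrm{ER}^{(0)}(F,g)$. Under Assumption 2.1, for every $g\in\mathcal G$ and all heads $F^{(1)},\dots,F^{(T)}$,*
$$
a(g)^2\le\frac{\mu_X\mu_F}{T}\sum_{t=1}^T\mathrm{ER}^{(t)}(F^{(t)},g).
$$

### 2.2 The Two Stages

**Assumption 2.3 (Size of the classes).** We have $\|F\|\le B_{\mathcal F}$ on $\mathcal F$ and $\sup_x\|g(x)\|\le B_{\mathcal G}$ on $\mathcal G$. Also $\mathcal G=\{g_\theta:\theta\in\Theta\}$, where $\Theta$ lies in the ball of radius $B_\theta$ in $\mathbb R^{d_\theta}$ and $\sup_x\|g_\theta(x)-g_{\theta'}(x)\|\le L_\theta\|\theta-\theta'\|$.

**Assumption 2.4 (Hypercontractivity).** For all $g\in\mathcal G$, $F^{(1)},\dots,F^{(T)}\in\mathcal F$ and $F^{(0)}\in\mathbb R^{d\times r}$, the errors $h_t=F^{(t)}g-F_\star^{(t)}g_\star$ satisfy
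$$
\frac1T\sum_{t=1}^T\mathsf E^{(t)}\|h_t\|^4\le C_{1:T}\Big(\frac1T\sum_{t=1}^T\mathsf E^{(t)}\|h_t\|^2\Big)^2,\qquad
\mathsf E^{(0)}\|h_0\|^4\le C_0\big(\mathsf E^{(0)}\|h_0\|^2\big)^2 .
$$

#### Bounding the Target Least-Squares Error

Fix a block length $k$ dividing $N'$, and let $m\triangleq N'/k$ be the number of blocks.

**Definition 2.5.** Fix $g\in\mathcal G$ and let $\Sigma=\mathsf E^{(0)}[gg^\top]$. The whitened feature is $z=\Sigma^{\dagger/2}g(x)$, regarded as a vector in the range of $\Sigma$. The best head and its residual are
$$
\bar F=\mathsf E^{(0)}[F_\star^{(0)}g_\star(x)z^\top],\qquad b=F_\star^{(0)}g_\star(x)-\bar Fz .
$$
Write $z_i,b_i$ for their values at $x_i^{(0)}$, and set
$$
C_Z^2=\sup_{\|v\|=1}\mathsf E^{(0)}\langle v,z\rangle^4,\qquad
V=\frac1k\sum_{i=1}^k(w_i+b_i)z_i^\top,\qquad
h_V=\sup_{p\ge1}\frac{(\mathsf E\|V\|^p)^{2/p}}{p^2\,\mathsf E\|V\|^2}.
$$
If $z=0$ almost surely we put $C_Z=1$. If $V=0$ almost surely we put $h_V=0$.

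These are the constants of Zhang et al., whose additional constant $h_Z$ equals $C_Z$. Note that $C_Z\ge1$.

**Proposition 2.6.** *Let Assumptions 2.3 and 2.4 hold, and fix $g\in\mathcal G$. Suppose that*
$$
m\gtrsim C_Z\sqrt{C_0}\,r+C_Z^2L,\qquad m\,\phi(k)\le\delta,\qquad m\gtrsim h_VL^2(L+\log m)^2. \tag{1}
$$
*With probability at least $1-5\delta/8$, every least-squares head $\hat F$ fitted to the target data with features $g$ satisfies*
$$
\mathrm{ER}^{(0)}(\hat F,g)\lesssim a(g)^2+\frac{\sigma^2(dr+L)}{N'} .
$$

The point is that $a(g)^2$ is not multiplied by $L$. We remove $O(L)$ blocks on which $b$ or $z$ is unusually large. On the other blocks no cancellation in $\sum b_iz_i^\top$ is needed, and the removed blocks are few enough for the triangle inequality.

#### Bounding the Source Estimation Error

The complexity of the source problem is
$$
D\triangleq T\,dr\log\Big(e+\frac{B_{\mathcal F}B_{\mathcal G}NT}{\sigma}\Big)+d_\theta\log\Big(e+\frac{B_{\mathcal F}B_\theta L_\theta NT}{\sigma}\Big).
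$$

**Proposition 2.7.** *Let Assumptions 2.3 and 2.4 hold, and suppose that*
$$
N\gtrsim K\,C_{1:T}\,\frac{D+L}{T},\qquad\text{where } K\triangleq1+\sum_{i=1}^{N-1}\phi(i). \tag{2}
$$
*With probability at least $1-3\delta/8$,*
$$
\frac1T\sum_{t=1}^T\mathrm{ER}^{(t)}(\hat F^{(t)},\hat g)\lesssim\frac{\sigma^2(D+L)}{NT}.
$$

### 2.3 Transfer Risk under Mixing

**Theorem 2.8 (Transfer risk).** *Let Assumptions 2.1, 2.3 and 2.4 and condition (2) hold. With probability at least $1-\delta$, if (1) holds for $g=\hat g$, then*
$$
\mathrm{ER}^{(0)}(\hat F^{(0)},\hat g)\lesssim\frac{\sigma^2\big(dr+\log(1/\delta)\big)}{N'}+\mu_X\mu_F\,\sigma^2\,\frac{D+\log(1/\delta)}{NT}.
$$

Condition (1) appears inside the probability statement because $C_Z$ and $h_V$ depend on $\hat g$, here as in the original theorem. That theorem follows.

**Corollary 2.9 (Zhang et al., 2024, Theorem 2.21).** *Let Assumptions 2.1, 2.3 and 2.4 hold, and put $\Phi=(\sum_{i\ge1}\sqrt{\phi(i)})^2$. With probability at least $1-\delta$, the conditions*
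$$
m\gtrsim C_Z\sqrt{C_0}\,r+C_Z^2\log(1/\delta),\qquad m\,\phi(k)\le\delta,\qquad m\gtrsim h_V^2\Big(\frac{\log(1/\delta)}{\log m}\Big)^8,
$$
$$
\frac{N}{\max\{1,\Phi\}}\gtrsim C_{1:T}\,\frac{D+\log(1/\delta)}{T}
$$
*imply*
$$
\mathrm{ER}^{(0)}(\hat F^{(0)},\hat g)\lesssim\frac{\sigma^2C_Z\,dr\log(1/\delta)}{N'}+\mu_X\mu_F\,\sigma^2\,\frac{D+\log(1/\delta)}{NT}. \tag{3}
$$
*If $m\ge\log^9N'$, then $\log m$ may be replaced by $\log N'$ in the third condition.*

For finite $\mathcal G$, the same proof works with $\log|\mathcal G|$ as the second term of $D$. Taking $\phi=0$ and $k=1$ then gives their Theorem 2.17 on independent data.

**Remark 2.10 (Reading the original statement).**

1. We write $\max\{1,\Phi\}$ because $\Phi=0$ for independent data. The convention $\log(e+\cdot)$ comes from their appendix, and the range of $\delta$ from their Proposition 2.14. Independence between tasks is implicit in their proof.
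2. Zhang et al. use one symbol for the class of all linear heads (their Assumption 2.3) and for a bounded class (their Assumption 2.11). Their proof uses boundedness for the source heads. It takes the target head to be ordinary least squares and applies hypercontractivity to an unconstrained target head. We have stated the assumptions accordingly.
3. We use target hypercontractivity only for the residual $b$ and to obtain $C_Z^2\le C_0$. If it is assumed for $b$ alone, our proof applies with $C_Z^2r$ added to the first condition in (1).

## 3 Discussion

The proof uses mixing for two purposes: to show that nonnegative sums are not too small, and to show that few blocks are exceptional. Both statements need only constant-factor accuracy. The rate itself comes from the martingale noise, which explains why dependence affects only the burn-in. When $\phi(i)=\gamma^i$ with $\gamma$ near $1$, our source burn-in grows as $(1-\gamma)^{-1}$, whereas $\Phi$ grows as $(1-\gamma)^{-2}$.

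Proposition 2.6 allows a constant factor on the approximation error. This loses nothing in the transfer bound, but it does not recover the sharp variance term that Ziemann et al. (2023) obtain for misspecified regression.

## Appendix A. Proofs for Section 2

### A.1 Task Coverage

*Proof of Lemma 2.2.* Projection is linear, so $\min_F\mathsf E^{(t)}\|Fg-Ag_\star\|^2=\operatorname{tr}(\overline\Sigma_g^{(t)}A^\top A)$ for every $A$. Put $M_t=F_\star^{(t)\top}F_\star^{(t)}$. Assumption 2.1 gives
$$
a(g)^2=\operatorname{tr}(\overline\Sigma_g^{(0)}M_0)\le\frac{\mu_F}T\sum_{t=1}^T\operatorname{tr}(\overline\Sigma_g^{(0)}M_t)\le\frac{\mu_X\mu_F}T\sum_{t=1}^T\operatorname{tr}(\overline\Sigma_g^{(t)}M_t).
$$
The $t$-th trace in the last sum equals $\min_F\mathrm{ER}^{(t)}(F,g)$. ∎

### A.2 Two Standard Inequalities

For any $\mathscr F_{i-1}$-measurable vector $v_i$, Assumption 1.2 with $v=v_i/(2\sigma^2)$ gives
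$$
\mathsf E\Big[\exp\Big(\frac{\langle w_i,v_i\rangle-\frac14\|v_i\|^2}{2\sigma^2}\Big)\,\Big|\,\mathscr F_{i-1}\Big]\le1 . \tag{4}
$$
The following lemma makes bounds of this kind uniform in a parameter.

**Lemma A.1 (Gaussian averaging).** *Let $\Xi(v)$ be a jointly measurable random function on a Euclidean space, of at most quadratic growth, with $\mathsf Ee^{\Xi(v)}\le1$ for each $v$. Let $\xi\sim\mathcal N(0,s^2I)$ be independent of the data. With probability at least $1-e^{-L}$,*
$$
\mathsf E_\xi\,\Xi(v+\xi)\le\frac{\|v\|^2}{2s^2}+L\qquad\text{for all }v .
$$

*Proof.* By Fubini's theorem and Markov's inequality, $\mathsf E_\xi e^{\Xi(\xi)}\le e^L$ with the stated probability. For any $v$, shifting the Gaussian density and applying Jensen's inequality gives
$$
\mathsf E_\xi e^{\Xi(\xi)}=\mathsf E_\xi\exp\Big(\Xi(v+\xi)-\frac{\langle v,\xi\rangle}{s^2}-\frac{\|v\|^2}{2s^2}\Big)\ge\exp\Big(\mathsf E_\xi\,\Xi(v+\xi)-\frac{\|v\|^2}{2s^2}\Big).\qquad∎
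$$

### A.3 The Target Stage

*Proof of Proposition 2.6.* Replace $r$ by the rank of $\Sigma$, which only strengthens the claim. Rank zero is trivial. Write
$$
n=N',\qquad a=a(g),\qquad \rho^2=a^2+\sigma^2(dr+L)/n .
$$
By construction, $\mathsf Ezz^\top=I$, $\mathsf Ebz^\top=0$ and $\mathsf E\|b\|^2=a^2$. Write $\hat Fg(x)=(\bar F+\Delta)z$. Then $\mathrm{ER}^{(0)}(\hat F,g)=a^2+\|\Delta\|^2$, so we must show that $\|\Delta\|\lesssim\rho$. The normal equations give
$$
\sum_{i=1}^n\|\Delta z_i\|^2=\sum_{i=1}^n\langle w_i+b_i,\Delta z_i\rangle . \tag{5}
$$

We first record some moment bounds. Taking $F^{(0)}g=\lambda\langle v,z\rangle e_1$ in Assumption 2.4 and letting $\lambda\to\infty$ shows that $C_Z^2\le C_0$. The same assumption gives $\mathsf E\|b\|^4\le C_0a^4$. Hence (1) and Cauchy–Schwarz yield
$$
m\gtrsim C_Z^2(r+L),\qquad \mathsf E\|z\|^4\le C_Z^2r^2\le\frac{mr^2}4,\qquad \mathsf E\|b\|^2\|z\|^2\le C_Z\sqrt{C_0}\,ra^2\le\frac{ma^2}4 . \tag{6}
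$$

**Step 1: discarding blocks.** Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$ of length $k$, and set
$$
q(x)=\min\Big\{\frac{\|b\|^2}{\rho^2},\frac{\|b\|\|z\|}{\rho}\Big\}+\frac{\|z\|^2}{r}.
$$
The first entry of the minimum gives $\mathsf Eq\le2$. The second entry and (6) give $\mathsf Eq^2\le m$. By Lemma B.2, with probability at least $1-2e^{-L}$ there is a set $J$ of blocks such that
$$
|J|\le8L,\qquad\sum_{i\in R}q(x_i)\le16n,\qquad\text{where }R=\bigcup_{j\notin J}I_j .
$$
We argue on this event, without conditioning on it. In particular, $\sum_{i\in R}\|z_i\|^2\le16rn$. Put $Q=\sum_{i\in R}\|\Delta z_i\|^2$.

**Step 2: the retained design.** Let $f_v(x)=\min\{\langle v,z\rangle^2/C_Z^2,1\}$. Since $\min\{u,1\}\ge u-u^2/4$,
$$
\mathsf Ef_v\ge\big(\|v\|^2-\tfrac14\|v\|^4\big)/C_Z^2 .
$$
Let $\xi\sim\mathcal N(0,I/(256r))$. For a unit vector $v$ we have $\mathsf E_\xi\|v+\xi\|^2\ge1$ and $\mathsf E_\xi\|v+\xi\|^4\le2$. Therefore $\mathsf E_\xi\mathsf Ef_{v+\xi}\ge1/(2C_Z^2)$.

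Since $\sum_{i<n}\phi(i)\le k+n\phi(k)\le2k$, Lemma B.1 lets us apply Lemma A.1 to $\Xi(v)=\frac1{2k}\sum_{i=1}^n\big(\frac14\mathsf Ef_v-f_v(x_i)\big)$. With probability at least $1-e^{-L}$, every unit $v$ satisfies
$$
\frac n{8C_Z^2}\le\sum_{i=1}^n\mathsf E_\xi f_{v+\xi}(x_i)+2k(128r+L).
$$
The discarded indices contribute at most $8kL$ to the sum. Each retained index contributes at most $C_Z^{-2}\big(\langle v,z_i\rangle^2+\|z_i\|^2/(256r)\big)$. By (6),
$$
\sum_{i\in R}\langle v,z_i\rangle^2\ge\frac n8-\frac n{16}-C_Z^2k(256r+10L)\ge\frac n{32}.
$$
Applying this to the rows of $\Delta$ gives
$$
Q\ge n\|\Delta\|^2/32 . \tag{7}
$$

**Step 3: the retained noise.** The set $J$ may depend on the noise, so we cannot simply sum (4) over $R$. Instead, for $A\in\mathbb R^{d\times r}$ define
$$
\nu_j(A)=\frac1{2\sigma^2}\sum_{i\in I_j}\Big(\langle w_i,Az_i\rangle-\tfrac14\|Az_i\|^2\Big),\qquad
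\Xi(A)=\sum_{j=1}^m\log\frac{1+e^{\nu_j(A)}}2 .
$$
By (4), each factor $(1+e^{\nu_j(A)})/2$ has conditional mean at most $1$ given $\mathscr F_{(j-1)k}$. Hence $\mathsf Ee^{\Xi(A)}\le1$. On the other hand, $\log\frac{1+e^\nu}2\ge\max\{\nu/2,-1\}$. So, however $J$ was chosen,
$$
\Xi(A)\ge\frac12\sum_{j\notin J}\nu_j(A)-|J|\qquad\text{for all }A .
$$
Apply Lemma A.1 with $s^2=256\sigma^2/n$ and evaluate at $\Delta$. Since $\mathsf E_\xi\|(\Delta+\xi)z\|^2=\|\Delta z\|^2+s^2d\|z\|^2$, outside a further event of probability $e^{-L}$ we get
$$
\frac1{4\sigma^2}\Big(\sum_{i\in R}\langle w_i,\Delta z_i\rangle-\frac Q4-4s^2drn\Big)-8L\le\frac{n\|\Delta\|^2}{512\sigma^2}+L .
$$
Rearranging and using (7),
$$
\sum_{i\in R}\langle w_i,\Delta z_i\rangle\le\frac Q4+\frac{n\|\Delta\|^2}{128}+1024\sigma^2dr+36\sigma^2L\le\frac Q2+1024\,n\rho^2 . \tag{8}
$$

**Step 4: the retained misspecification.** The number $\langle b,\Delta z\rangle$ is at most $\frac14\|\Delta z\|^2+\|b\|^2$, and also at most $\|\Delta\|\|b\|\|z\|$. It is therefore at most $\frac14\|\Delta z\|^2+\rho(\rho+\|\Delta\|)\,q(x)$. Summing over $R$,
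$$
\sum_{i\in R}\langle b_i,\Delta z_i\rangle\le\frac Q4+16\,n\rho(\rho+\|\Delta\|). \tag{9}
$$

**Step 5: the discarded blocks.** By stationarity, each $V_j=\frac1k\sum_{i\in I_j}(w_i+b_i)z_i^\top$ has the law of $V$. The terms $w_iz_i^\top$ are martingale differences and hence orthogonal. Using Jensen's inequality and (6) for the terms $b_iz_i^\top$, we get
$$
\mathsf E\|V\|^2\le2\sigma^2dr/k+2\,\mathsf E\|b\|^2\|z\|^2\le2m\rho^2 .
$$
Apply Markov's inequality to $\|V_j\|^p$ with $p=L+\log m$, and take a union bound over $j$. With probability at least $1-e^{-L}$,
$$
\max_j\|V_j\|\le e\,p\sqrt{2h_Vm}\,\rho\le m\rho/L,
$$
where the second inequality is the last condition in (1). Thus
$$
\sum_{i\notin R}\langle w_i+b_i,\Delta z_i\rangle=k\sum_{j\in J}\langle V_j,\Delta\rangle\le8\,n\rho\|\Delta\| . \tag{10}
$$

**Conclusion.** The left side of (5) is at least $Q$. Adding (8), (9) and (10) gives $Q\le\frac34Q+1040\,n\rho(\rho+\|\Delta\|)$. By (7), $\|\Delta\|^2\lesssim\rho(\rho+\|\Delta\|)$, so $\|\Delta\|\lesssim\rho$. The total failure probability is at most $5e^{-L}$. ∎

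### A.4 The Source Stage

*Proof of Proposition 2.7.* Write $n=NT$, $C=C_{1:T}$ and $\varepsilon=\sigma/n$. Let $\mathcal H$ be the set of error tuples $h=(F^{(t)}g-F_\star^{(t)}g_\star)_{t=1}^T$ with $F^{(t)}\in\mathcal F$ and $g\in\mathcal G$. An unindexed sum runs over all $n$ source samples, with $h$ evaluated as $h_t(x_i^{(t)})$. Define
$$
\|h\|_{\mathsf P}^2=\frac1T\sum_{t=1}^T\mathsf E^{(t)}\|h_t\|^2,\qquad\|h\|_n^2=\frac1n\sum\|h\|^2 .
$$

Any subset of a ball of radius $B$ in $\mathbb R^p$ contains an $\eta$-net of itself with at most $(1+2B/\eta)^p$ points, as one sees by taking a maximal $\eta$-separated subset and comparing volumes. Apply this to each head with $\eta=\varepsilon/(2B_{\mathcal G})$, and to $\Theta$ with $\eta=\varepsilon/(2B_{\mathcal F}L_\theta)$. We obtain $\mathcal H_\varepsilon\subseteq\mathcal H$ that approximates every element of $\mathcal H$ within $\varepsilon$, uniformly in $t$ and $x$, and satisfies
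$$
\Lambda\triangleq\log|\mathcal H_\varepsilon|+L\lesssim D+L .
$$
Each of the next three statements holds with probability at least $1-e^{-L}$.

**(a)** *Every $h\in\mathcal H_\varepsilon$ satisfies $\|h\|_{\mathsf P}^2\le8\|h\|_n^2$.*

Suppose $\|h\|_{\mathsf P}>0$, and let $f_t(x)=\min\{\|h_t(x)\|^2/(C\|h\|_{\mathsf P}^2),1\}$. Hypercontractivity and $\min\{u,1\}\ge u-u^2/4$ give $\frac1T\sum_t\mathsf E^{(t)}f_t\ge3/(4C)$. Multiply the bounds of Lemma B.1 over the independent tasks and apply Markov's inequality. With probability at least $1-e^{-\Lambda}$,
$$
\frac{n\|h\|_n^2}{C\|h\|_{\mathsf P}^2}\ge\sum f_t(x_i^{(t)})\ge\frac{3n}{16C}-K\Lambda\ge\frac n{8C},
$$
where the last step uses (2). A union bound over $\mathcal H_\varepsilon$ proves (a).

**(b)** *Every $h\in\mathcal H_\varepsilon$ satisfies $\sum\langle w,h\rangle\le\frac n4\|h\|_n^2+2\sigma^2\Lambda$.*

Iterate (4) along each trajectory and multiply over the tasks. Then apply Markov's inequality and a union bound.

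**(c)** *We have $\sum\|w\|\le\sigma(2nd+L)$.*

Repeat the argument for (b) with the $2^{nd}$ deterministic choices of vectors $v_i^{(t)}\in\{\pm2\sigma\}^d$. This gives $2\sigma\sum\|w\|_1\le\sigma^2nd+2\sigma^2(nd\log2+L)$, which implies (c).

Now let $\hat h$ be the error tuple of the ERM, and let $h\in\mathcal H_\varepsilon$ be within $\varepsilon$ of it. Comparing the empirical risk of the ERM with that of the true model, and then using (b) and (c),
$$
n\|\hat h\|_n^2\le2\sum\langle w,\hat h\rangle\le2\sum\langle w,h\rangle+2\varepsilon\sum\|w\|\le\frac n2\|h\|_n^2+6\sigma^2(\Lambda+d).
$$
Also $\|h\|_n^2\le(\|\hat h\|_n+\varepsilon)^2\le\frac32\|\hat h\|_n^2+3\varepsilon^2$. Together these give $\|h\|_n^2\lesssim\sigma^2(\Lambda+d)/n$. Finally, (a) and $d\le D$ yield
$$
\|\hat h\|_{\mathsf P}^2\le2\|h\|_{\mathsf P}^2+2\varepsilon^2\le16\|h\|_n^2+2\varepsilon^2\lesssim\sigma^2(D+L)/n.\qquad∎
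$$

### A.5 The Transfer Bound

*Proof of Theorem 2.8.* Proposition 2.7 and Lemma 2.2 give $a(\hat g)^2\lesssim\mu_X\mu_F\sigma^2(D+L)/(NT)$, except with probability $3\delta/8$. The target data are independent of $\hat g$, so Proposition 2.6 applies conditionally on the source data. The two failure probabilities add to $\delta$. ∎

*Proof of Corollary 2.9.* We have $K\le1+\Phi$ and $dr+\log(1/\delta)\le2C_Z\,dr\log(1/\delta)$. It remains to check the last condition in (1). The third hypothesis says that $h_V\le c\sqrt m\,(\log m/L)^4$, where $c$ can be made as small as we wish. Since $L\ge1$,
$$
h_VL^2(L+\log m)^2\le c\sqrt m\,(\log m)^4(1+\log m)^2\lesssim c\,m .
$$
With $\log N'$ in the hypothesis and $m\ge\log^9N'$, the factor $(\log m)^4$ becomes $(\log N')^4\le m^{4/9}$, and the same bound holds. ∎

## Appendix B. Two Properties of Mixing Sequences

Here $x_1,\dots,x_n$ is one stationary trajectory satisfying Assumption 1.3.

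**Lemma B.1 (Lower tail).** *Let $f:\mathsf X\to[0,1]$ have mean $\mu$, and let $K\ge\max\{1,\sum_{i=1}^{n-1}\phi(i)\}$. Then*
$$
\mathsf E\exp\Big(\frac1K\sum_{i=1}^n\Big(\frac\mu4-f(x_i)\Big)\Big)\le1 .
$$

*Proof.* Write $f_i=f(x_i)$ and $\mathsf E_i=\mathsf E[\,\cdot\mid x_1,\dots,x_i]$, with $\mathsf E_0=\mathsf E$. Define
$$
H_i=3K-\sum_{j=i+1}^n(\mathsf E_if_j-\mu).
$$
Mixing gives $2K\le H_i\le4K$. Also $H_0=H_n=3K$ and $\mathsf E_{i-1}[H_i-f_i]=H_{i-1}-\mu$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$
\mathsf E_{i-1}\big[H_ie^{-f_i/K}\big]\le\mathsf E_{i-1}[H_i-f_i]=H_{i-1}-\mu\le H_{i-1}e^{-\mu/(4K)} .
$$
Thus $H_i\exp\big(\frac1K\sum_{j\le i}(\mu/4-f_j)\big)$ is a supermartingale. Compare its expectations at times $0$ and $n$. ∎

**Lemma B.2 (Few exceptional blocks).** *Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$ of length $k$, where $m\phi(k)\le\delta$. Let $q\ge0$ satisfy $\mathsf Eq\le2$ and $\mathsf Eq^2\le m$. With probability at least $1-2e^{-L}$, there is a set $J\subseteq\{1,\dots,m\}$ with*
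$$
|J|\le8L\qquad\text{and}\qquad\sum_{j\notin J}\sum_{i\in I_j}q(x_i)\le16n .
$$

*Proof.* Let $q'=\min\{q,m/\delta\}$. Then $0\le q-q'\le(\delta/m)q^2$, so $\mathsf E(q-q')\le\delta$. By Markov's inequality, $\sum_i(q-q')(x_i)\le8n$ except with probability $\delta/8=e^{-L}$.

Put $\beta_j=\min\{1,\frac Ln\sum_{i\in I_j}q'(x_i)\}$. Given blocks $1,\dots,j-2$, each $q'(x_i)$ with $i\in I_j$ has conditional mean at most $2+\phi(k)m/\delta\le3$. Since $e^u\le1+2u$ on $[0,1]$, the conditional mean of $e^{\beta_j}$ is at most $e^{6L/m}$. Iterate this separately over odd and even $j$, and apply Cauchy–Schwarz:
$$
\mathsf E\exp\Big(\frac12\sum_{j=1}^m\beta_j\Big)\le e^{3L}.
$$
Hence $\sum_j\beta_j\le8L$ except with probability $e^{-L}$. Take $J=\{j:\beta_j=1\}$. Then $|J|\le8L$, and the sum of $q'$ over the other blocks is at most $8n$. ∎

## Appendix C. The Logarithm in the Printed Burn-in

This appendix is not used in the proof. It shows that $\log m$ in Corollary 2.9 cannot be replaced by $\log N'$ for every block length.

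**The model.** Take $d=r=T=\sigma=1$ and let $p\to0$. All covariates have the law $\pi$ that puts mass $p/2$ on each of $\pm p^{-1/4}$ and mass $(1-p)/2$ on each of $\pm1$. Let $\mathcal F=[-1,1]$ and $\mathcal G=\{g_0,g_1\}$, where $g_\theta(x)=1+\theta x$ and $g_\star=g_1$. Then $\mu_X=1$. Assumption 2.4 holds with constant $3$, because every error is affine in $x$, the law $\pi$ is symmetric, and $\mathsf Ex^4\le2(\mathsf Ex^2)^2$.

Set $\delta=p^2$, and let $m$ be a large constant multiple of $\log(1/\delta)$, rounded to an even integer. Put
$$
\ell=\lceil\log(m/\delta)\rceil,\qquad\tau=\lceil\exp(p^{-1/4})\rceil,\qquad k=\ell\tau,\qquad N'=mk,\qquad N=2k^3 .
$$
The source task has independent samples, head $N^{-1/2}$ and standard Gaussian noise. The target task has head $1$ and no noise. At each step its covariate is redrawn from $\pi$ with probability $1/\tau$, and otherwise stays fixed.

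We may take $\phi(i)=e^{-i/\tau}$, so $m\phi(k)\le\delta$, $\Phi\le4\tau^2$, and the source burn-in holds. Since $\mu_F=N$, the right side of (3) is $O(\log N)=O(p^{-1/4})$.

**The first stage.** With probability tending to one, the constraint $|F|\le1$ is inactive. The ERM then selects whichever of the lines spanned by $(g_0(x_i))_i$ and $(g_1(x_i))_i$ is closer to the label vector. The angle between these lines tends to $\pi/4$ in probability. The label vector is a standard Gaussian shifted by a vector whose norm tends to $\sqrt2$. Hence $\hat g=g_0$ with probability bounded away from zero.

On this event $z=1$, $b=x$, $C_Z=1$, and $V$ is the mean of $k$ consecutive covariates. We have $|V|\le p^{-1/4}$. The autocorrelation at lag $i$ is $(1-1/\tau)^i$, so $\mathsf EV^2\gtrsim1/\ell$. Therefore $h_V\lesssim\ell p^{-1/2}$, and
$$
h_V^2\Big(\frac{\log(1/\delta)}{\log N'}\Big)^8\lesssim\ell^2\,p\log^8(1/\delta)\longrightarrow0 .
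$$
All the printed burn-in conditions hold for small $p$.

**The second stage.** With probability at least $p/(2e)$, the target covariate starts at $p^{-1/4}$ and is not redrawn during its first $\tau$ samples. Given the time of the first redraw, the sum of the covariates from that time on is symmetric. It is thus nonnegative with probability at least $1/2$. In that case
$$
\Delta=\frac1{N'}\sum_{i=1}^{N'}x_i\ge\frac{p^{-1/4}}{m\ell}.
$$
So the excess risk is at least $p^{-1/2}/(m\ell)^2$ with probability at least a constant times $p$, which exceeds $\delta$. Since $m\ell=O(\log^2(1/p))$, this contradicts the $O(p^{-1/4})$ bound in (3).
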